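\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\allowdisplaybreaks

\begin{document}

\title{Timely Cloud Computing:\\ When One Job at a Time Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single source submits measurements at will to a cloud of fixed total speed, and the results update a monitor. The amounts of work that the jobs need are independent and identically distributed, and each is revealed only on completion. Existing optimality results for preemption in this setting keep one job in the system and destroy it when a fresher one is submitted. A cloud can also suspend jobs, resume them, and run many in parallel. It is shown that these abilities are worthless for the average {\it age-of-information} (AoI), and for every continuous nondecreasing concave penalty of the AoI, when submitting a job is free. This holds for every distribution of the work and every nonnegative price per unit of work. In particular, no pool of slow servers beats one preemptive server of the same total speed under such penalties. The opposite is true for tail metrics. For the age violation probability and for the expected excess age, and for every $k$, keeping $k+1$ jobs open beats keeping $k$ by an arbitrarily large factor on suitable distributions. Finally, an example shows that a fee per submission can make suspension strictly useful even for the average AoI.
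\end{abstract}

\section{Introduction}

We study how a fixed amount of computing power should be used to keep a monitor up to date. A sensor acquires measurements at times of a scheduler's choosing. Each measurement becomes a job that needs a random amount of work, and its result is an update. Freshness is measured by the {\it age-of-information} (AoI), the time since the newest delivered measurement was acquired \cite{kaul,survey}. Arafa, Yates and Poor \cite{ayp} showed that it can pay to abandon a slow job in favor of a fresher one. In their model the server holds one job, and the work done on a preempted job is lost. We call such policies {\it sequential}. A cloud need not work this way. It can set the slow job aside, try a fresh one, and go back if that one is also slow. It can also divide its speed among several jobs. We ask whether anything is gained by doing so.

Sequential policies have received much attention. Waiting without preemption is optimized in \cite{sun}, and waiting with a constant cutoff time in \cite{ayp}. Reference \cite{champati} shows that a constant cutoff minimizes the average peak AoI, and argues briefly that this optimum also bounds the peak AoI of other single-server queues. State-dependent preemption is studied in discrete time in \cite{banerjee}. Closest to our work are \cite{li1,li2}, which derive optimality equations in continuous time for general service distributions, with action costs, and in \cite{li2} with nonlinear penalties and tail risk measures. All of these optimize over systems that hold at most one job.

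Systems with several jobs have mostly been analyzed for particular distributions or disciplines. For given arrivals, preemptive last-generated-first-served scheduling is optimal under exponential service \cite{bedewy}. Processor sharing with exponential service is analyzed in \cite{gandarias}, and a generate-at-will source with two servers in \cite{akar}. Parallel and pooled queues are compared in \cite{fidler}, where the outcome depends on the model. For a {\it single} computation, Luby, Sinclair and Zuckerman \cite{luby} showed that restarting at a constant cutoff minimizes the expected completion time, even if runs may be suspended and resumed. There, all completions are equally valuable and the first one ends the problem. With AoI, the value of a job changes while it waits, and a job can remain useful after an older one completes.

In this paper we optimize over all causal ways of dividing the speed of the server among any number of jobs. As in \cite{ayp}, there is one source, feedback is instantaneous, and the requirements of the jobs are independent and identically distributed (i.i.d.) and not known in advance. Our main result is that {\it sequential policies achieve the optimal value for every service distribution and every continuous nondecreasing concave age penalty, provided that there is no fee for launching a job} (Theorem~\ref{thm_main}). A price per unit of work is allowed. The result covers the average AoI, and penalties such as $1-e^{-\alpha\Delta}$, which gives the estimation error of an Ornstein--Uhlenbeck process under signal-independent sampling \cite{ornee}. For these penalties the one-job optimum is therefore a limit of the computing resource itself. It applies to every queueing discipline that does not see the requirements, and to every split of the resource into slower servers.

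We then show that neither concavity nor free launches can be dropped. For the two penalties that underlie the tail risk measures of \cite{li2}, each additional open job can improve the optimum by an unbounded factor (Theorem~\ref{thm_tail}). Hence Theorem~\ref{thm_main} does not come from a stochastic ordering of ages. With a fee per launch, two open jobs can beat all sequential policies even for the average AoI (Theorem~\ref{thm_fee}). Both examples use discrete distributions.

\section{System Model and Problem Formulation}

Jobs $j=1,2,\dots$ are launched at times $0\leq t_1\leq t_2\leq\dots$, finitely many in any bounded interval. Job $j$ carries a measurement acquired at $t_j$ and requires $X_j$ units of work. The $X_j$'s are i.i.d.\ copies of $X\in[0,\infty]$, with $\PP(X<\infty)>0$. We write $F(x)=\PP(X\leq x)$ and $\Fb=1-F$. No density or moment is assumed.

Let $u_j(t)$ be the work that job $j$ has received by time $t$. It is nondecreasing and vanishes for $t\leq t_j$. The cloud has unit speed:
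\begin{align}\label{eq_cap}
\sum_j\big(u_j(t')-u_j(t)\big)\leq t'-t,\qquad t\leq t'.
\end{align}
A launched job completes when $u_j$ reaches $X_j$. It is {\it open} from its launch until it completes or is discarded, and only open jobs receive work. The monitor initially holds an update with time stamp $t_0\leq0$, which we regard as a completed job $0$. The AoI is
\begin{align}
\Delta(t)=t-\max\{t_j:\ \text{job $j$ has completed by time $t$}\}.
\end{align}

A {\it causal policy} launches, serves and discards jobs as a measurable function of the completions observed so far and of a random seed independent of the $X_j$'s. In particular, replacing $X_j$ by $\infty$ does not change the schedule up to the time at which job $j$ would have completed. A policy is {\it sequential} if it has at most one open job, which it serves at full speed until the job completes or is discarded. Its waiting and cutoff times may depend on the whole history.

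Given a nondecreasing penalty $p$ with $p(0)=0$, and a price $\rho\geq0$ per unit of work, define
\begin{align}\label{eq_cost}
A(T)\triangleq\E\bigg[\int_0^Tp(\Delta(t))\,dt+\rho\sum_ju_j(T)\bigg].
\end{align}
The goal is to minimize the average cost $\limsup_{T\to\infty}A(T)/T$. The average AoI is the case $p(y)=y$, $\rho=0$. We denote the infimum by $\lambda_{\rm seq}$ over sequential policies, by $\lambda_k$ over policies with at most $k$ open jobs at any time, and by $\lambda_{\rm all}$ over all causal policies. Thus
\begin{align}\label{eq_chain}
\lambda_{\rm seq}\geq\lambda_1\geq\lambda_2\geq\dots\geq\lambda_{\rm all}.
\end{align}
These infima need not be attained, as the exponential example of \cite{ayp} illustrates. Our main result is that (\ref{eq_chain}) collapses for concave penalties.

\begin{theorem}\label{thm_main}
Let $p$ be continuous, nondecreasing and concave, with $p(0)=0$. For every $F$ and every $\rho\geq0$, every causal policy satisfies
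\begin{align}
\liminf_{T\to\infty}\frac{A(T)}{T}\geq\lambda_{\rm seq}.
\end{align}
In particular, $\lambda_{\rm all}=\lambda_{\rm seq}$.
\end{theorem}

The next two sections prove the theorem, and $p$ is as in its statement throughout them. If $F(0)>0$, one can launch a job every $\eta$ time units and discard it unless it completes at once. By Jensen's inequality the average cost is at most $p(\eta/F(0))$, so $\lambda_{\rm seq}=0$ and there is nothing to prove. We therefore assume $F(0)=0$ in these two sections.

\section{Sequential Policies}

All that we need to know about sequential policies is contained in the next lemma. Its proof is given in Appendix~\ref{apx_h}.

\begin{lemma}\label{lem_h}
There exist a number $\lambda\geq\lambda_{\rm seq}$, a constant $C\geq0$, and a continuous nondecreasing concave function $h:[0,\infty)\to\mathbb{R}$ with $h\leq C(1+p)$, such that for all finite $y,\gamma\geq0$,
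\begin{align}
h(y)&\leq\int_0^\gamma\big(p(y+w)-\lambda\big)\,dw+h(y+\gamma),\label{eq_W}\\
h(y)&\leq\int_0^\gamma\big(p(y+w)+\rho-\lambda\big)\Fb(w)\,dw+\int_{(0,\gamma]}h(w)\,dF(w)+\Fb(\gamma)h(y+\gamma).\label{eq_P}
\end{align}
\end{lemma}

The function $h$ is the relative cost of an empty system at age $y$. Inequality (\ref{eq_W}) corresponds to waiting for $\gamma$ time units, and (\ref{eq_P}) to running one job with cutoff $\gamma$. They are one-sided versions of the optimality equations in \cite{li1,li2}. Concavity of a value function in the age was observed for the slotted average AoI problem in \cite{banerjee}. We construct $h$ directly, so that no existence or regularity assumption is needed.

Primes on functions denote right derivatives. Let
\begin{align}
\ell(y)\triangleq p(y)+\rho-\lambda+h'(y),\qquad y>0.
\end{align}
For $0\leq\alpha<\beta<\infty$ and $y\geq-\alpha$, integration by parts gives
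\begin{align}\label{eq_parts}
\int_\alpha^\beta h'(y+w)\Fb(w)\,dw=\int_{(\alpha,\beta]}h(y+w)\,dF(w)+\Fb(\beta)h(y+\beta)-\Fb(\alpha)h(y+\alpha).
\end{align}
By concavity, $h(y+w)-h(w)$ is nonincreasing in $w$ for $y\geq0$. Hence (\ref{eq_P}) implies
\begin{align}\label{eq_Pl}
\int_0^\gamma\ell(y+w)\Fb(w)\,dw\geq\int_{(0,\gamma]}\big(h(y+w)-h(w)\big)\,dF(w)\geq F(\gamma)\big(h(y+\gamma)-h(\gamma)\big).
\end{align}

\section{Policies That Share the Server}

We take an arbitrary policy and remove its jobs one by one, newest first. Removing a job cuts the time spent on it out of the schedule. We show that no removal increases the expected relative cost. When no job is left the policy only waits, and (\ref{eq_W}) applies.

\subsection{Removing One Job}

A job that is launched at age $y$ and run alone has expected relative cost equal to the slack in (\ref{eq_P}). If it shares the server with older jobs, the role of $y$ is played by a function of the work that the job has received. This function rises when time is spent on older jobs or on idling, and drops when an older job delivers an update.

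Formally, a {\it profile} with cutoff $\gamma\in(0,\infty)$ is a bounded left-continuous function $a:(0,\infty]\to[0,\infty)$ that is constant on $(\gamma,\infty]$ and is nondecreasing on each of finitely many intervals $(v_{i-1},v_i]$ that partition $(0,\infty]$. Define
\begin{align}
\Omega(y,u)\triangleq\int_0^u\big(p(y+w)+\rho-\lambda\big)\,dw.
\end{align}
For $y\leq z$, the difference $\Omega(z,u)-\Omega(y,u)$ is nonnegative and nondecreasing in $u$. With $x\wedge\gamma=\min(x,\gamma)$, let
\begin{align}\label{eq_Z}
Z_a(x)\triangleq\Omega\big(a(x),x\wedge\gamma\big)-h\big(a(x)\big)+\sum_{0<v<x}\Big[\Omega\big(a(v),v\big)-\Omega\big(a(v+),v\big)\Big]^++\begin{cases}h(x),&x\leq\gamma,\\ h\big(a(x)+\gamma\big),&x>\gamma,\end{cases}
\end{align}
and $\Phi(a)\triangleq\E[Z_a(X)]$. Only the finitely many drops of $a$ contribute to the sum. For a constant profile, $\Phi(a)\geq0$ is exactly (\ref{eq_P}).

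\begin{lemma}\label{lem_remove}
Suppose that $\Phi(a)\geq0$ for every profile. Then every causal policy satisfies, for every $T$,
\begin{align}\label{eq_finite}
A(T)+\E\big[h(\Delta(T))\big]\geq\lambda T+h(\Delta(0)).
\end{align}
\end{lemma}

\begin{Proof}
We may assume that the policy launches at most $n$ jobs. Indeed, we can let it idle from $t_{n+1}$ on, and then let $n\to\infty$ by bounded convergence, since $\Delta(t)\leq T-t_0$ on $[0,T]$. A job that is never launched has $u_j\equiv0$. For $0\leq j\leq n$ define
\begin{align}
\tau_j(t)&\triangleq t-\sum_{i>j}u_i(t),\\
\Delta_j(t)&\triangleq\tau_j(t)-\max\{t_i:\ i\leq j,\ \text{job $i$ has completed by time $t$}\}.
\end{align}
By (\ref{eq_cap}), the clock $\tau_j$ is nondecreasing and Lipschitz, and $\Delta_j\geq0$. The age $\Delta_j$ grows with this clock and has finitely many downward jumps. Let $\zeta_j$ be the minimum of $T$ and the first completion time of a job with index greater than $j$, and put
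\begin{align}
C_j\triangleq\int_0^{\zeta_j}\big(p(\Delta_j)-\lambda\big)\,d\tau_j+\rho\sum_{1\leq i\leq j}u_i(\zeta_j)+h\big(\Delta_j(\zeta_j)\big).
\end{align}
Then $\E[C_n]=A(T)-\lambda T+\E[h(\Delta(T))]$, and $C_0\geq h(\Delta(0))$ by (\ref{eq_W}). It remains to show that $\E[C_j]\geq\E[C_{j-1}]$.

Write $y=\Delta_{j-1}$, $u=u_j$ and $\sigma=\zeta_{j-1}$. Until job $j$ completes, $\Delta_j=y+u$ and $d\tau_j=d\tau_{j-1}+du$. If it does not complete by $\zeta_j$, then $\sigma=\zeta_j$. If it does, then it completes at $\sigma$, and $\Delta_j(\sigma)\geq X_j$ by (\ref{eq_cap}) on $[t_j,\sigma]$. In that case $\Delta_j$ has no jump after $\sigma$, so by (\ref{eq_W}) replacing $\zeta_j$ with $\sigma$ does not increase $C_j$. Therefore
\begin{align}\label{eq_diff}
C_j-C_{j-1}\geq K-h\big(y(\sigma)\big)+\begin{cases}h(X_j),&\text{if job $j$ completes by $\zeta_j$},\\ h\big(y(\sigma)+u(\sigma)\big),&\text{otherwise},\end{cases}
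\end{align}
where
\begin{align}
K\triangleq\int_0^\sigma\big(p(y+u)+\rho-\lambda\big)\,du+\int_0^\sigma\big(p(y+u)-p(y)\big)\,d\tau_{j-1}.
\end{align}
The two integrands are the partial derivatives of $\Omega$, and $dy=d\tau_{j-1}$ between jumps. The chain rule gives
\begin{align}\label{eq_K}
K=\Omega\big(y(\sigma),u(\sigma)\big)+\sum_{0<t\leq\sigma}\Big(\Omega\big(y(t-),u(t)\big)-\Omega\big(y(t),u(t)\big)\Big),
\end{align}
where every summand is nonnegative. The same identity holds with $y(\sigma-)$ in the first term and the sum taken over $t<\sigma$.

Now condition on the seed and on all $X_i$ with $i\neq j$. Consider the {\it reference run} in which $X_j=\infty$, which is deterministic. In this run let $\zeta$ be the value of $\zeta_j$, and let $\gamma=u(\zeta)$. If $\gamma=0$ then $C_j=C_{j-1}$, so assume $\gamma>0$. For $0<v\leq\gamma$ let $t(v)$ be the first time at which $u=v$, and set
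\begin{align}
a(v)=y\big(t(v)-\big)\ \text{ for }v\leq\gamma,\qquad a(v)=y(\zeta)\ \text{ for }v>\gamma.
\end{align}
Since $t(\cdot)$ is strictly increasing and left-continuous, $a$ is a profile. While $u=v$, the path $y$ goes from $a(v)$ to $a(v+)$ by continuous increases and downward jumps. The jumps with $u(t)=v$ therefore contribute at least $[\Omega(a(v),v)-\Omega(a(v+),v)]^+$ to the sum in (\ref{eq_K}).

The actual run agrees with the reference run until job $j$ completes. If $X_j>\gamma$, then $\sigma=\zeta$, and (\ref{eq_diff}) and (\ref{eq_K}) give $C_j-C_{j-1}\geq Z_a(X_j)$. If $X_j\leq\gamma$, then $\sigma=t(X_j)$. The same bound then follows from the second form of (\ref{eq_K}) and from $y(\sigma)\leq y(\sigma-)=a(X_j)$. Since $X_j$ is independent of what we conditioned on, the conditional expectation of $C_j-C_{j-1}$ is at least $\Phi(a)\geq0$.
\end{Proof}

\subsection{Rises of the Profile}

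Rounding a profile up to multiples of $\eta$ gives a {\it step profile}, which is constant on each of finitely many {\it blocks} $(v_{i-1},v_i]$. Rounding creates no new drop locations, so its effect on $\Phi$ vanishes as $\eta\to0$. It thus suffices to treat step profiles. We first eliminate their rises by merging blocks, in the manner of the pool-adjacent-violators algorithm \cite{ayer}.

\begin{lemma}\label{lem_rise}
For every step profile $a$ there is a nonincreasing step profile $\tilde a$ with $\Phi(\tilde a)\leq\Phi(a)$.
\end{lemma}

\begin{Proof}
Suppose that adjacent blocks $I_1$ and $I_2$ meet at $v$ and have levels $y_1<y_2$. Then $v\leq\gamma$. Let $z$ minimize $\psi(\cdot)\triangleq\Omega(\cdot,v)-h(\cdot)$ over $[y_1,y_2]$, and give both blocks the level $z$.

For $x\in I_1$ we have $x\wedge\gamma\leq v$, so the first two terms of (\ref{eq_Z}) change by at most $\psi(z)-\psi(y_1)\leq0$. For $x\in I_2$ we have $x\wedge\gamma\geq v$, so they change by at most $\psi(z)-\psi(y_2)\leq0$. The last term does not increase, because $h$ is nondecreasing. A drop into $I_1$ or out of $I_2$ can only shrink, and no drop is created. Hence $Z_a(x)$ does not increase for any $x$. The number of blocks has decreased, and we repeat until no rise is left.
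\end{Proof}

\subsection{Drops of the Profile}

Drops are the main difficulty. They arise when an older job completes while a newer one is partly done, after which the scheduler may continue the newer job. For an interval $I=(\alpha,\beta]$ write
\begin{align}
\mu(I)&\triangleq\PP(X\in I),\qquad m(I)\triangleq\int_I\Fb(w)\,dw,\\
f_I(z)&\triangleq\int_I\big(p(z+w)+\rho-\lambda\big)\Fb(w)\,dw+\int_I\big(h(w)-h(z)\big)\,dF(w).
\end{align}
We call $\mu(I)/m(I)$ the {\it efficiency} of $I$. It is the expected number of completions per unit of expected work, the ratio that governs optimal restarts in \cite{luby}.

The next lemma compares continuing a job through an inefficient interval, at cost $g$, with stopping before that interval, at cost $b$.

\begin{lemma}\label{lem_key}
Let $0<v<\gamma$, $H=(0,v]$ and $I=(v,\gamma]$, with $\Fb(v)>0$ and $\mu(I)/m(I)\leq\mu(H)/m(H)$. Define
\begin{align}
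g(z)\triangleq f_I(z)+\Fb(\gamma)\big(h(z+\gamma)-h(z)\big),\qquad b(z)\triangleq\Fb(v)\big(h(z+v)-h(z)\big).
\end{align}
Then $g(y_1)\geq\min\{g(y_2),b(y_2)\}$ whenever $0\leq y_1\leq y_2$.
\end{lemma}

\begin{Proof}
We first show that, for $z>0$,
\begin{align}\label{eq_claim}
g'(z)\geq0\quad\Longrightarrow\quad g(z)\geq b(z).
\end{align}
Since $\mu(I)+\Fb(\gamma)=\Fb(v)$, we have
\begin{align}\label{eq_gprime}
g'(z)=\int_Ip'(z+w)\Fb(w)\,dw+\Fb(\gamma)h'(z+\gamma)-\Fb(v)h'(z).
\end{align}
Let $\Lambda(s)\triangleq\int_I\ell(s+w)\Fb(w)\,dw$ for $s>-v$, and let $D\triangleq h(z+v)-h(v)\geq0$. By (\ref{eq_parts}) and concavity of $h$,
\begin{align}\label{eq_gb}
g(z)-b(z)=\Lambda(z)-\int_I\big(h(z+w)-h(w)\big)\,dF(w)\geq\Lambda(z)-\mu(I)D.
\end{align}
Also by (\ref{eq_parts}), $\Lambda$ is continuous, with
\begin{align}
\Lambda'(s)=\int_Ip'(s+w)\Fb(w)\,dw+\int_Ih'(s+w)\,dF(w)+\Fb(\gamma)h'(s+\gamma)-\Fb(v)h'(s+v).
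\end{align}
The functions $p'$ and $h'$ are nonnegative and nonincreasing. Comparing with (\ref{eq_gprime}) term by term gives $\Lambda'(s)\geq g'(z)$ whenever $s\leq z\leq s+v$.

Suppose that $g'(z)\geq0$. Then $\Lambda(z)\geq\Lambda(z-v+x)$ for all $x\in[0,v]$. We integrate this against $\Fb(x)\,dx$ and apply (\ref{eq_Pl}) with cutoff $v$ at each age $z+w-v$:
\begin{align}
m(H)\Lambda(z)&\geq\int_I\Fb(w)\int_0^v\ell(z+w-v+x)\Fb(x)\,dx\,dw\nonumber\\
&\geq\int_I\Fb(w)\,\mu(H)\big(h(z+w)-h(v)\big)\,dw\nonumber\\
&\geq m(I)\mu(H)D\ \geq\ m(H)\mu(I)D.
\end{align}
Together with (\ref{eq_gb}), this proves (\ref{eq_claim}).

To finish, assume $g(y_1)<b(y_2)$, as otherwise there is nothing to prove. The function $b$ is nonincreasing. By (\ref{eq_claim}), $g'(z)<0$ at every $z\in(0,y_2]$ with $g(z)<b(y_2)$. The continuous function $g$ starts below $b(y_2)$ at $y_1$ and decreases as long as it stays below that value. It is therefore nonincreasing on all of $[y_1,y_2]$, and $g(y_1)\geq g(y_2)$.
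\end{Proof}

\begin{lemma}\label{lem_drop}
Every nonincreasing step profile satisfies $\Phi(a)\geq0$.
\end{lemma}

\begin{Proof}
For nonincreasing $a$, the terms of (\ref{eq_Z}) that involve $\Omega$ add up to $\int_0^{x\wedge\gamma}(p(a(w)+w)+\rho-\lambda)\,dw$. The level on $(\gamma,\infty]$ then enters only through the nonincreasing function $h(\cdot+\gamma)-h(\cdot)$, so we may raise that level to $a(\gamma)$. If $(0,\gamma]$ consists of blocks $I_1,\dots,I_M$ with levels $a_1\geq\dots\geq a_M$, we obtain
\begin{align}
\Phi(a)=\sum_{i=1}^Mf_{I_i}(a_i)+\Fb(\gamma)\big(h(a_M+\gamma)-h(a_M)\big).
\end{align}
We use induction on $M$, for all cutoffs at once. The case $M=1$ is (\ref{eq_P}). Let $M\geq2$ and $I_M=(v,\gamma]$. If $\Fb(v)=0$, deleting $I_M$ does not change $\Phi$. So assume $\Fb(v)>0$, and write $\mu_i=\mu(I_i)$ and $m_i=m(I_i)>0$.

{\it Case 1: $\mu_i/m_i\leq\mu_{i+1}/m_{i+1}$ for some $i$.} Let $\theta=\mu_i/(\mu_i+\mu_{i+1})$, with $\theta=0$ if both masses vanish. Then
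\begin{align}\label{eq_theta}
(1-\theta)\mu_i=\theta\mu_{i+1},\qquad(1-\theta)m_i\geq\theta m_{i+1}.
\end{align}
Let $a^+$ and $a^-$ be obtained by merging the two blocks at level $a_i$ and at level $a_{i+1}$, respectively. In $\Phi(a)-\theta\Phi(a^+)-(1-\theta)\Phi(a^-)$, the integrals against $dF$ cancel by (\ref{eq_theta}). The terms with $\Fb(\gamma)$ leave a nonnegative amount, by concavity of $h$. With $\varphi(w)=p(a_i+w)-p(a_{i+1}+w)$, what remains is
\begin{align}
(1-\theta)\int_{I_i}\varphi(w)\Fb(w)\,dw-\theta\int_{I_{i+1}}\varphi(w)\Fb(w)\,dw.
\end{align}
This is nonnegative by (\ref{eq_theta}), since $\varphi$ is nonnegative and nonincreasing. Both $\Phi(a^+)$ and $\Phi(a^-)$ are nonnegative by induction, and hence so is $\Phi(a)$.

{\it Case 2: the efficiencies $\mu_i/m_i$ are strictly decreasing.} Then $I_M$ is less efficient than $(0,v]$, and Lemma~\ref{lem_key} applies. With $S=\sum_{i<M}f_{I_i}(a_i)$,
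\begin{align}
\Phi(a)=S+g(a_M)\geq\min\big\{S+g(a_{M-1}),\ S+b(a_{M-1})\big\}.
\end{align}
The first entry is the value of $\Phi$ when the last two blocks are merged at level $a_{M-1}$. The second is its value when the last block is deleted and the cutoff becomes $v$. Both are nonnegative by induction.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm_main}}

By Lemmas~\ref{lem_rise} and~\ref{lem_drop}, $\Phi\geq0$ for all profiles, so (\ref{eq_finite}) holds. Using $h\leq C(1+p)$, we get for every $t$
\begin{align}
A(t)+C\,\E\big[p(\Delta(t))\big]\geq\lambda t+h(\Delta(0))-C.
\end{align}
Average this over $t\in[T-\sqrt T,T]$. Since $A$ is nondecreasing and $\int_0^T\E[p(\Delta(t))]\,dt\leq A(T)$,
\begin{align}
\Big(1+\frac{C}{\sqrt T}\Big)A(T)\geq\lambda\big(T-\sqrt T\big)+h(\Delta(0))-C.
\end{align}
Thus $\liminf_{T\to\infty}A(T)/T\geq\lambda\geq\lambda_{\rm seq}$, which proves the theorem. $\blacksquare$

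\begin{corollary}
Let $p$ be as in Theorem~\ref{thm_main}. Consider any number of servers whose speeds add up to at most $1$, with any buffers and any causal discipline that learns the i.i.d.\ requirements only through completions. Measurements may be generated at will, or by an arrival process independent of the requirements. They may be retried or replicated, with an independent requirement for each copy. Then the average cost is at least $\lambda_{\rm seq}$.
\end{corollary}

\begin{Proof}
Include the arrival process in the seed, and regard each copy as a job launched when the copy is created. This gives a causal policy satisfying (\ref{eq_cap}). The true time stamps are no later than the launch times, which can only increase the age.
\end{Proof}

\section{When Several Open Jobs Help}

We now turn to two settings from \cite{li2} that lie outside Theorem~\ref{thm_main}.

\subsection{Tail Penalties}

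The penalty $p(y)=\mathbf{1}\{y>d\}$ measures the fraction of time for which the age exceeds a limit $d$. The convex penalty $p(y)=[y-d]^+$ measures the expected excess. For these penalties, every step from $\lambda_k$ to $\lambda_{k+1}$ in (\ref{eq_chain}) can be arbitrarily large in ratio.

\begin{theorem}\label{thm_tail}
Let $d>0$ and $\rho=0$, and let $p(y)=\mathbf{1}\{y>d\}$ or $p(y)=[y-d]^+$. For every $k\geq1$ and every $R>0$, there is a distribution on three positive finite values for which $\lambda_k>R\,\lambda_{k+1}$.
\end{theorem}

In the example, a job almost always completes after one unit of work. If it does not, a tiny extension usually completes it. There is exactly enough time for $k+1$ unit attempts before the age reaches $d$, so any extension granted early pushes the last attempt past the limit. A scheduler that keeps all $k+1$ jobs can postpone their extensions until every attempt has failed. The details are in Appendix~\ref{apx_tail}.

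\subsection{Launch Fees}

Suppose now that a fee $\kappa$ is added to (\ref{eq_cost}) for each job launched by time $T$.

\begin{theorem}\label{thm_fee}
Let $p(y)=y$, $\rho=0$ and $\kappa=5/3$. Let $X$ take the values $0$, $1$, $1.1$ and $\infty$ with probabilities $0.5$, $0.25$, $0.01$ and $0.24$. Then $\lambda_2<\lambda_{\rm seq}=5/2$.
\end{theorem}

Here a job that has been paid for is worth keeping as a spare. Holding a newer spare makes it worthwhile to resume an older job, because if the older job completes, the spare can use time that would otherwise be spent waiting. The computation is in Appendix~\ref{apx_fee}.

\section{Conclusion}

For a single source with i.i.d.\ hidden requirements and free launches, waiting and preemption are the only tools that a cloud of fixed speed needs in order to minimize a concave age penalty. Suspension, processor sharing and parallel servers add nothing, whatever the service distribution. This fails for the age violation probability and the expected excess age, where no bounded number of open jobs guarantees a constant factor of the optimum. It also fails with launch fees. Smooth convex penalties, such as the squared age, are not settled by these results.

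\appendix

\subsection{Proof of Lemma~\ref{lem_h}}\label{apx_h}

Fix $\gamma_0<\infty$ with $F(\gamma_0)>0$. The {\it basic run} launches jobs one after another with cutoff $\gamma_0$ until one completes. We define {\it plans} recursively, with finite depth:
\begin{itemize}
\item the basic run is a plan;
\item waiting for a fixed time and then following a plan is a plan;
\item running one job with a finite cutoff, and then following one of finitely many plans chosen measurably from the outcome, is a plan.
\end{itemize}
A plan does not look at its initial age. Its duration has finite moments. It ends with a basic run, so its final age is distributed as a variable $Y\leq\gamma_0$ whose law does not depend on the plan.

Let $L_\pi$ be the expected duration of plan $\pi$, and $c_\pi(y)$ its expected cost from age $y$. Repeating $\pi$ forever is a sequential policy. If $N$ repetitions have started by time $T$, and $Y_i$ is the final age of the $i$th, then $A(T)\leq c_\pi(\Delta(0))+\E[\sum_{i\leq N}c_\pi(Y_i)]$. By Wald's identity and the elementary renewal theorem, the average cost is at most $\E[c_\pi(Y)]/L_\pi$. Define
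\begin{align}
\lambda\triangleq\inf_\pi\frac{\E[c_\pi(Y)]}{L_\pi}\geq\lambda_{\rm seq},\qquad J_\pi(y)\triangleq c_\pi(y)-\lambda L_\pi,\qquad h(y)\triangleq\inf_\pi J_\pi(y).
\end{align}
If $T_\pi$ is the time of the first completion under $\pi$, then
\begin{align}\label{eq_J}
J_\pi(y)=J_\pi(0)+\E\bigg[\int_0^{T_\pi}\big(p(y+t)-p(t)\big)\,dt\bigg].
\end{align}
So $J_\pi$ is continuous, nondecreasing and concave, and $J_\pi(\gamma_0)\geq\E[J_\pi(Y)]\geq0$.

We check that $h(0)>-\infty$. If $p$ is bounded, (\ref{eq_J}) at $y=\gamma_0$ gives $J_\pi(0)\geq-\gamma_0\sup p$. If $p$ is unbounded, the convex function $P(s)=\int_0^s(p(t)-\lambda)\,dt$ is nonnegative for all $s$ beyond some $s_0>0$. We show $J_\pi(0)\geq-s_0p(\gamma_0)$ by induction on the depth. If $\E[T_\pi]\leq s_0$, this follows from (\ref{eq_J}), since $p(\gamma_0+t)-p(t)\leq p(\gamma_0)$. Otherwise, the period up to the first completion contributes at least $\E[P(T_\pi)]\geq P(\E[T_\pi])\geq0$. It is followed either by nothing or by a plan of smaller depth, which contributes at least $-s_0p(\gamma_0)$.

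Hence $h$ is finite, nondecreasing and concave. It is upper semicontinuous as an infimum of continuous functions, and so it is continuous also at $0$. Applying (\ref{eq_J}) to the basic run gives $h\leq C(1+p)$.

Placing a wait in front of an arbitrary plan gives (\ref{eq_W}). For (\ref{eq_P}), fix $\eta>0$. By continuity and compactness, there are finitely many plans such that at every age in $[0,\gamma]\cup\{y+\gamma\}$ one of them has $J_\pi<h+\eta$. Run one job with cutoff $\gamma$, and then follow the first such plan for the age that results from initial age $y$. This is a plan, and its value at $y$ exceeds the right side of (\ref{eq_P}) by at most $\eta$. Letting $\eta\to0$ completes the proof.

\subsection{Proof of Theorem~\ref{thm_tail}}\label{apx_tail}

Let $n=k+1$, and rescale time so that $d=n+1$. For small $\delta>0$, let $c=\delta^n$ and $\epsilon=c^2$, and let
\begin{align}
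\PP(X=1)=1-\epsilon,\qquad\PP(X=1+c)=\epsilon(1-\delta),\qquad\PP(X=d+1)=\epsilon\delta.
\end{align}
Implied constants below depend only on $n$. We show that $\lambda_n=O(\epsilon^n\delta^n)$ and $\lambda_{n-1}\geq\epsilon^n\delta^{n-1}/(16d+8)$. The theorem follows on letting $\delta\to0$.

{\it Upper bound.} After each completion, discard all open jobs and begin a new epoch. Run $n$ fresh jobs in turn for one time unit each, keeping them open. If none completes, give each of them $c$ more units in turn. If still none completes, discard them and run fresh jobs with cutoff $1$.

The epoch length $L\geq1$ is independent of the starting age, and
\begin{align}
\PP(L>1)=\epsilon,\qquad\PP(L>n)=\epsilon^n,\qquad\PP(L>n+nc+i)=(\epsilon\delta)^n\epsilon^i,\quad i=0,1,\dots
\end{align}
An epoch that starts at age $y$ has expected cost $\int_0^\infty p(y+t)\PP(L>t)\,dt$. For $y=1$ the integrand vanishes up to $t=n$, so the cost is $O(\epsilon^nc+\epsilon^n\delta^n)$.

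An epoch other than the first starts at age $1$ unless the previous one ended during an extension. That event has probability at most $\epsilon^n$ and leaves $y\leq n+nc$. The integrand then vanishes up to $t=1-nc$, so the cost is $O(c+\epsilon)$. Each epoch after the first thus has expected cost $O(\epsilon^n\delta^n)$. At most $T+1$ epochs start by time $T$, which gives the bound on $\lambda_n$.

{\it Lower bound.} Take a policy with at most $n-1$ open jobs. It suffices to show that every interval $[t,t+2d+1]$ has expected cost at least $\epsilon^n\delta^{n-1}/8$.

Condition on the seed and on the requirements of the jobs launched by time $t$. Since $X\geq1$, the schedule is now determined until some later job has received one unit of work. If this does not happen by time $t+d+1$, then $\Delta(s)\geq s-t$ up to that time, and the cost is at least $1/2$. Otherwise, let $j$ be the first such job, with ties broken by index. Note that $t_j\leq t+d$. Condition also on $X_i$ for all $i\leq j$. The requirements of the jobs after $j$ remain i.i.d.

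Consider the run in which all jobs after $j$ have requirement $d+1$. For $0\leq x\leq1/2$, let $N(x)$ and $N_c(x)$ be the numbers of these jobs that have received at least $1$ and at least $1+c$ units, respectively, by time $t_j+d+x$. With conditional probability $\epsilon^{N(x)}\delta^{N_c(x)}$, no job after $j$ has completed by that time in the actual run, and the age is then at least $d+x$. The expected cost is therefore at least
\begin{align}\label{eq_tail}
\int_0^{1/2}\epsilon^{N(x)}\delta^{N_c(x)}p(d+x)\,dx\geq\int_0^{1/2}\epsilon^{N(x)}\delta^{N_c(x)}x\,dx.
\end{align}
If $N(x)\geq1$, then job $j$ has already received one unit. So in all cases (\ref{eq_cap}) gives
\begin{align}\label{eq_count}
N(x)+cN_c(x)\leq n+x,
\end{align}
and in particular $N_c(x)\leq N(x)\leq n$.

If $N_c(1/2)\leq n-1$, then (\ref{eq_tail}) is at least $\epsilon^n\delta^{n-1}/8$. Suppose instead that $N_c(1/2)=n$. If $N(x)=n$ for some $x<c$, then $N_c(x)=0$ by (\ref{eq_count}). All $n$ jobs would then receive more work later, so all would be open at once, which is not allowed. Hence $N(x)\leq n-1$ for $x<c$, and (\ref{eq_tail}) is at least $(\epsilon\delta)^{n-1}c^2/2=\epsilon^n\delta^{n-1}/2$. This completes the proof.

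\subsection{Proof of Theorem~\ref{thm_fee}}\label{apx_fee}

In this appendix let $\lambda=5/2$ and
\begin{align}
h(y)=\begin{cases}y(5-y)/2,&y\leq2,\\ \min\{2+y/2,\ 10/3\},&y\geq2.\end{cases}
\end{align}
Then $\ell(y)=y-\lambda+h'(y)$ equals $0$ on $[0,2]$, $y-2$ on $[2,8/3)$, and $y-5/2$ from $8/3$ on. In particular $\ell\geq0$.

Define the {\it loss} over a period as its cost, minus $\lambda$ times its length, plus the change in $h(\Delta)$. Equivalently, it is the fees paid, plus $\int\ell(\Delta)\,dt$, minus the downward jumps of $h(\Delta)$. Idle periods have nonnegative loss. A job run alone from age $y$ with cutoff $\gamma$ has expected loss
\begin{align}
\Psi(y,\gamma)=\kappa+\int_0^\gamma\ell(y+w)\Fb(w)\,dw-\int_{[0,\gamma]}\big(h(y+w)-h(w)\big)\,dF(w).
\end{align}

{\it Sequential policies.} We check that $\Psi\geq0$. Since $\ell\geq0$, only the cutoffs $0$, $1$ and $1.1$ matter. We have
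\begin{align}
\Psi(y,0)=\frac12\Big(\frac{10}3-h(y)\Big)\geq0,\qquad\Psi(y,1)=\frac76+\frac y2+\frac{h(y+1)}4-h(y).
\end{align}
The function $\Psi(y,1)$ decreases to $1/18$ on $[0,5/3]$, equals $(2-y)^2/2$ on $[5/3,2]$, vanishes on $[2,8/3]$, and is positive afterwards. Since $h(1.1)=2.145$,
\begin{align}
\Psi(y,1.1)\geq\Psi(y,1)+\frac14\int_{y+1}^{y+1.1}\ell(s)\,ds-0.012.
\end{align}
For $y\leq5/3$ this is positive, as $1/18>0.012$. For $y\geq5/3$ the right side equals $\Psi(y,1)+(y-2)/40+0.00175$. This is positive as well, because $(2-y)^2/2+(y-2)/40\geq-1/3200$.

Under a sequential policy, the launch age and the cutoff of each job, truncated at time $T$, are determined before its requirement is seen. Summing expected losses over the first $n$ jobs and the idle periods, and letting $n\to\infty$, gives $A(T)\geq\lambda T-10/3$. Hence $\lambda_{\rm seq}\geq5/2$.

Equality holds for the policy that waits at ages below $2$, uses cutoff $1$ at ages in $[2,8/3)$, and uses cutoff $0$ repeatedly at higher ages. Each of its steps has zero expected loss. It regenerates whenever the system is empty at age $2$.

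{\it Two open jobs.} Change this policy in one situation, namely when the job launched at age $2$ is unfinished at age $3$. Keep that job open and launch a second one. The launch has expected loss $\Psi(3,0)=0$. If the second job does not complete at once, keep it too, and serve the first job for $0.1$ more units. If the first job then completes, serve the second for one unit. In every case, finish by discarding all open jobs and returning to the original policy.

The first job is resumed with probability $1/8$ in each regeneration cycle. Resuming it loses $\int_3^{3.1}\ell=0.055$, and with probability $1/25$ it lowers the age from $3.1$ to $1.1$. Serving the second job then loses $\int_{1.1}^{2.1}\ell=0.005$, and with probability $1/2$ it lowers the age from $2.1$ to $1.1$. Given that the first job is resumed, the expected loss is
\begin{align}
0.055-\frac1{25}\Big(\frac{10}3-2.145-0.005+\frac{3.05-2.145}2\Big)<-0.01.
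\end{align}
All other steps have zero expected loss, and cycles have bounded length and finite expected cost. By the renewal reward theorem, the average cost is strictly below $5/2$.

\end{document}
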